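# Which Distances Between Rankings Are Easy to Aggregate? A Classification for Arbitrary Position Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering rankings requires a distance whose centroids can be computed, and applications require the freedom to weight positions. We study when the two requirements are compatible. To a distance we attach a number κ: the fewest positions whose occupants must be specified before the distance becomes a sum of per-item costs. If the distance examines boundedly many items at a time, a centroid can be found by solving $n^{\kappa+O(1)}$ assignment problems. Our main result is a converse. For every monotone distance built from a bounded number of comparisons and arbitrary weight vectors, aggregation encodes all satisfiability instances of size $\kappa^{\Omega(1)}$. Monotonicity is unnecessary if items may carry biases. The converse also holds for distances given by arbitrary tables, under a generic condition on their marginals. In these classes, every strictly monotone metric is NP-hard to aggregate, whatever its weights.

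## 1 Introduction

Distance-based clustering repeatedly replaces a group of rankings by a centroid, a ranking at minimum total distance from the group. The cost of this step depends sharply on the distance. It is an assignment problem for the footrule [Dwork *et al.*, 2001] and NP-hard for Kendall tau [Bartholdi *et al.*, 1989].

Viappiani [2015] showed that Spearman distance can be given arbitrary decreasing position weights, as well as item biases, while its centroids remain computable by a scoring rule. He also showed that no metric yields the Borda rule. This raises two questions. Which other weighted distances are easy to aggregate? Is giving up the triangle inequality a necessary price?

Hardness has mostly been proved for one family of distances at a time. Arbitrary weights obstruct a general argument. They may grow exponentially, change sign or vanish on long stretches, so a gadget that works in one part of the ranking can fail in another. They also produce intermediate complexities, so the answer must be quantitative.

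We show that a single parameter governs the complexity. The proof uses weighted voters to restrict the optimal ranking step by step, until one of a few hard configurations appears.

## 2 Distance-based Aggregation

Write $[n]=\{1,\dots,n\}$. A ranking $\pi\in S_n$ maps items to positions and acts on tuples coordinatewise. Square brackets around a statement denote its indicator. A *distance* is any family of functions $d:S_n\times S_n\to\mathbb Z$, one for each $n$. Rational values are handled by clearing denominators.

An instance of *aggregation* lists rankings $\sigma_j$ with multiplicities $\mu_j\in\mathbb N$, written in binary. The task is to find a minimizer of
$$D(\pi)=\sum_j\mu_j\,d(\pi,\sigma_j).$$

Let $v:[n]\to\mathbb Z$ be a score vector computable in time polynomial in $n$. We say that *biases for $v$ are allowed* if the instance may also specify rationals $\phi_i$, in which case $\sum_i\phi_i v(\pi(i))$ is added to $D$. These are the additive biases of [Viappiani, 2015]. Unless we say otherwise, no biases are allowed.

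## 3 Distances and Their Complexity

### 3.1 Distances with Arbitrary Weights

**Definition 1.** A distance has *bounded order* if, for some fixed $k\ge2$,
$$d(\pi,\sigma)=\sum_{I\in[n]^k}c(\pi(I),\sigma(I)),\tag{1}$$
where the integer table $c=c_n$ is computable in time polynomial in $n$.

This is the usual notion of a low-degree permutation statistic [Hamaker and Rhoades, 2022]. We assume $n\ge 2k+2$ throughout.

**Definition 2.** A *pattern function* on $[n]^s$ is a sum of terms
$$[x\text{ has order type }\tau]\;u_1(x_1)\cdots u_s(x_s),$$
where the number of terms is bounded independently of $n$. An order type specifies all comparisons between coordinates, including ties. The *weights* $u_j:[n]\to\mathbb Z$ may vary with the term and with $n$, and need only be computable in time polynomial in $n$. A *pattern distance* is a distance (1) whose table is a pattern function.

Examples are positional Spearman $\sum_i(w(\pi(i))-w(\sigma(i)))^2$, the weighted footrule $\sum_i|w(\pi(i))-w(\sigma(i))|$ with monotone $w$, and Kendall tau with additive or multiplicative position weights. So are the $k$-wise Kendall distances [Gilbert *et al.*, 2020]. The class is closed under sums and products.

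**Definition 3.** Let $\pi'$ be obtained from $\pi$ by exchanging two adjacent items. A distance is *monotone* if, for every such pair, $d(\pi',\sigma)\ge d(\pi,\sigma)$ whenever $\sigma$ orders the two items as $\pi$ does, with strict inequality for at least one such $\sigma$. It is *strictly monotone* if the inequality is always strict.

The *marginal matrix* of $d$ is $W(a,t)=\mathbb E[d(\pi,\sigma)\mid\sigma(i)=t]$, where $\pi(i)=a$ and $\sigma$ is uniform. By (1), it does not depend on the choice of $\pi$ and $i$. A score vector is *accessible* if it is a rational combination of the columns of $W$, the constant vector, and the vectors for which biases are allowed.

### 3.2 The Classification

**Definition 4.** A set $K$ of positions is *linearizing* if the following holds for every $\sigma$ and every placement of items on $K$: on the rankings extending that placement, $d(\pi,\sigma)$ has the form $\sum_i g_i(\pi(i))$. Let $\kappa=\kappa(n)$ be the least size of a linearizing set.

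Thus $\kappa=0$ exactly when $d$ is *positional*, meaning that $d(\pi,\sigma)=\sum_i g(\pi(i),\sigma(i))$ for some $g$.

**Theorem 1.** *For a distance of bounded order, aggregation, with or without biases, takes time $n^{\kappa}$ times a polynomial in the input size.*

**Theorem 2.** *Let $d$ have bounded order, and assume one of the following.*

- *(a) $d$ is a pattern distance, and either it is monotone or biases for some strictly monotone score vector are allowed.*
- *(b) The score vectors $a$, $a^2$, $a^3$ are accessible. This holds, for instance, if $W$ is nonsingular.*

*Then there is $\varepsilon>0$ with the following property. Given $n$ and a 3-SAT formula of size at most $\varepsilon\kappa(n)^\varepsilon$, one can build an instance with $n$ items, and decide satisfiability from any of its optimal rankings, in time polynomial in $n$.*

**Corollary 1.** *Under the hypotheses of Theorem 2, the complexity of aggregation is given by Table 1. In case (a), if the table $c$ and the bias score vector are polynomially bounded, NP-hardness holds even when voters are listed one by one.*

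Table 1: Complexity of aggregation. ETH is the exponential time hypothesis [Impagliazzo *et al.*, 2001].

| Growth of $\kappa(n)$ | Aggregation |
|---|---|
| bounded | polynomial time |
| $(\log n)^{O(1)}$ | quasi-polynomial time |
| $(\log n)^{\omega(1)}$ | not quasi-polynomial, under ETH |
| $n^{\Omega(1)}$ | NP-hard |

For the last row, take $n$ polynomial in the formula size $s$. For the third, suppose inputs of length $N$ can be solved in time $2^{(\log N)^b}$ with $b\ge1$. Taking $\log n\approx s^{1/(2b)}$ then decides 3-SAT in time $2^{O(\sqrt s)}$. The statement about listed voters is proved in Section 5.4.

## 4 Connection between Distances and Assignment Problems

### 4.1 Witnesses

Let $F$ be a function of distinct positions. Put
$$\Delta F(a,a';b,b';e)=F(a,b,e)-F(a',b,e)-F(a,b',e)+F(a',b',e),$$
where $e$ holds the remaining arguments, if any. A *witness* is a tuple of distinct positions at which this is nonzero. Its *corners* are $a,a',b,b'$, and its *anchors* are the entries of $e$. Witnesses are *disjoint* if their sets of corners are disjoint.

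**Observation 1.** *Let $F$ be defined on the injective $r$-tuples from a set of at least $r+2$ positions. If $F$ has no witness, whichever two arguments are placed first, then $F(x)=\sum_jg_j(x_j)$ for some functions $g_j$.*

*Proof:* Whenever a spare position exists, injective tuples are connected by moving one coordinate at a time to an unused position. Hence the change in $F$ caused by moving argument $j$ from $a$ to $a'$ does not depend on the other arguments. Placing these outside $\{a,a',a''\}$ shows that the changes add along $a\to a'\to a''$. They therefore equal $g_j(a')-g_j(a)$ for some $g_j$. Now $F-\sum_jg_j$ is invariant under all moves, so it is constant. ■

For injective $k$-tuples $I,a,t$ with $\pi(I)=a$, define
$$C(a,t)=(n-k)_k\;\mathbb E[d(\pi,\sigma)\mid\sigma(I)=t],$$
where $(x)_j$ is the falling factorial. The terms of (1) with $j$ distinct items outside $I$ contribute to the expectation a sum of values of $c$, over the possible positions of those items in both rankings, divided by $(n-k)_j$. So $C$ is integer-valued and computable in polynomial time.

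Pattern functions are closed under sums, products, identification of variables and substitution of constants. They are also closed under summation over a variable, because a sum of weights between two coordinates is a difference of two prefix sums. Hence $C$ is a pattern function if $c$ is.

**Proposition 1.** *One can compute polynomially bounded integers $\lambda_j(t)$ such that*
$$B(a)=\sum_t\lambda_1(t_1)\cdots\lambda_k(t_k)\,C(a,t)$$
*has the following properties. Every linearizing set contains a corner of each witness of $B$. Conversely, a set of at most $n-k-2$ positions that contains a corner of each witness is linearizing. If $d$ is a pattern distance, then $B$ is a pattern function.*

*Proof:* If a tuple is a witness of some $C(\cdot,t)$, then $\Delta B$ at that tuple is a nonzero multilinear polynomial in the $\lambda$'s. There are at most $n^{k+2}$ such polynomials. Assign the variables one at a time in $\{0,\dots,n^{k+2}\}$, keeping all the polynomials nonzero. This is possible because each polynomial excludes at most one value. Every witness of any $C(\cdot,t)$ is then a witness of $B$.

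Suppose a linearizing set misses $a,a',b,b'$. Take a ranking with $\pi(I)=(a,b,e)$, and exchange the items at $a,a'$, at $b,b'$, or both. The alternating sum of $d(\cdot,\sigma)$ over these four rankings is zero for every $\sigma$. Averaging gives $\Delta B=0$.

Conversely, let $K$ be as stated and place items on it. The function $C$ is invariant under simultaneous permutations of the coordinates of $a$ and $t$. So Observation 1 makes each function $\pi\mapsto C(\pi(I),t)$ a sum of per-item costs on the extending rankings.

It remains to see that these functions span $d(\cdot,\sigma_0)$ for every $\sigma_0$. Each $d(\pi,\cdot)$ lies in the span of the indicators $[\sigma(I)=t]$. On that span, evaluation at $\sigma_0$ is the inner product with some combination of the indicators, and this combination does not depend on $\pi$. The inner product of $d(\pi,\cdot)$ with $[\sigma(I)=t]$ is proportional to $C(\pi(I),t)$, as required.

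The last claim follows from the closure properties. ■

In particular,
$$\kappa\le|K|+k+1\quad\text{whenever $K$ contains a corner of each witness of $B$.}\tag{2}$$

*Proof of Theorem 1:* Find by exhaustive search a smallest set $K$ containing a corner of each witness. It has size at most $\kappa$. If $|K|>n-k-2$, try all rankings.

Otherwise try every placement on $K$. The remaining objective is a linear function of the permutation matrix. Permutations moving at most three points span all permutation matrices, so a cost matrix is obtained by evaluating the objective on them and solving a linear system. Then solve the assignment problem. ■

### 4.2 Building Instances

An *objective* is a rational combination of constants, functions $B(\pi(I))$, and functions $v(\pi(i))$ with $v$ accessible. The next result plays the role of the theorem of McGarvey [1953].

**Proposition 2.** *Let $f_1,\dots,f_r$ be objectives. Put $P_0=S_n$, and let $P_j$ be the set of minimizers of $f_j$ on $P_{j-1}$. Suppose $f_j$ is integer-valued on $P_{j-1}$. One can compute in polynomial time an instance whose optimal rankings all lie in $P_r$.*

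*Proof:* Choose an integer $M\ge8$ with $|f_j|\le M/8$ for all $j$, and let $f=\sum_jM^{r-j}f_j$. This function is minimized on $P_r$ and is larger by at least 1 elsewhere.

Apart from constants and biases, $f$ is a combination of the functions $\mathbb E[d(\pi,\sigma)\mid\sigma(I)=t]$. For each $I$, their sum over $t$ is constant in $\pi$. Adding multiples of these sums makes all coefficients nonnegative.

Each expectation depends only on the $k$-point marginals of a uniform permutation of the other $n-k$ items. A distribution with these marginals and polynomial support can be computed by the support reduction of Koller and Megiddo [1994]. Given such a distribution on $S_{j-1}$, compose it with a uniform transposition $(i\,j)$, $i\le j$. Then pass to a basic feasible solution of the marginal equations on the resulting support.

We obtain $f=\text{constant}+\text{biases}+\sum_{\sigma\in T}\nu_\sigma d(\cdot,\sigma)$, with $\nu_\sigma\ge0$ and $|T|$ polynomial. Take an integer $L>2|T|\,n^k\max|c|$. Use the multiplicities $\lfloor L\nu_\sigma\rfloor$ and multiply the biases by $L$. The resulting objective, divided by $L$, differs from $f$ by a constant plus an error smaller than $1/2$. ■

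**Proposition 3.** *If $d$ is monotone, the accessible integer vector $w(a)=-(n-1)_k\sum_t t\,W(a,t)$ is strictly increasing.*

*Proof:* Let $\pi$ place $i,j$ at $a,a+1$, and let $\pi'$ exchange them. Then $w(a+1)-w(a)$ is a positive multiple of $\sum_\sigma(\sigma(i)-\sigma(j))\,d(\pi,\sigma)$. Pair each $\sigma$ with the ranking obtained by exchanging $i$ and $j$ in it. The sum becomes
$$\sum_{\sigma(i)<\sigma(j)}(\sigma(j)-\sigma(i))\,\bigl(d(\pi',\sigma)-d(\pi,\sigma)\bigr)>0.\quad■$$

### 4.3 Arbitrary Tables

*Proof of Theorem 2(b):* We encode Max-Cut, which is NP-complete [Garey *et al.*, 1976]. By (2), a maximal family of disjoint witnesses has at least $(\kappa-k-1)/4$ members. The anchors of each meet the corners of at most $k-2$ others. Greedily, we can therefore keep a fraction $1/(2k)$ of them in which no anchor is a corner.

Give one witness to each vertex and each edge of the graph. A vertex owns the pair $(a,a')$ of its witness. For the witness of an edge $xy$, vertex $x$ owns $(a,a')$ and vertex $y$ owns $(b,b')$. Concatenate the pairs owned by each vertex into a cycle. Let $i^+$ be the successor of $i$ on its cycle, with $i^+=i$ off the cycles.

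First minimize
$$\sum_i(\pi(i)-i)^2(\pi(i)-i^+)^2.$$
This is an objective, since its quartic terms sum to a constant. In a minimizer, the items off the cycles stay in place. The cycle of each vertex $x$ either stays in place ($\xi_x=0$) or advances by one step ($\xi_x=1$), and these choices are independent.

For the witness of a vertex $x$,
$$B(\pi(a,b,e))-B(\pi(a,b',e))=\text{constant}-\xi_x\,\Delta B.$$
For the witness of an edge $xy$, the function $B(\pi(a,b,e))$ equals $\xi_x\xi_y\,\Delta B$ plus an affine function of $\xi_x,\xi_y$. So the cut size $\sum_{xy}(\xi_x+\xi_y-2\xi_x\xi_y)$ agrees with an objective on these rankings. Apply Proposition 2 to its negative. ■

## 5 Pattern Distances

We now prove Theorem 2(a). We have a pattern function $B$ and a strictly increasing accessible vector $w$, supplied by Proposition 3 or by the biases. Unlike the cubic scores, $w$ cannot confine an item to two distant positions. That ability has to be extracted from $B$.

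Throughout, $m$ is a sufficiently large size parameter and $R$ denotes constants depending only on $d$. All constructions take time polynomial in $n$.

### 5.1 Layouts

A *layout* is a partition of $[n]$ into *cells*. A ranking *respects* it if $\pi(X)=X$ for every cell $X$. We *reach* a layout by computing objectives for which $P_r$ in Proposition 2 is the set of rankings respecting it. We start from a single cell.

A position is *fixed* if it forms a cell. A *switch* is a cell of size two. A function of non-fixed positions is *available* if it is an integer combination of:

- constants;
- $w$ applied to an argument;
- copies of $B$ with arguments permuted and some of them replaced by fixed positions.

On the rankings respecting a layout, an available function of the positions of distinct items agrees with an objective. Layouts are refined in two ways.

**Splitting.** If $v$ is an available function of one position, we may sort a cell by $v$, break ties by $w$, and cut it into consecutive groups $X_1,X_2,\dots$. Indeed, $v'=Mv+w$ gives this order for large $M$. By the rearrangement inequality, maximizing $\sum_j j\sum_{i\in X_j}v'(\pi(i))$ imposes exactly these groups. Adding several such objectives imposes their common refinement in one step, since the identity optimizes all of them.

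**Anchoring.** Suppose an available function $\chi$ is nonzero at a tuple $e$. Then we may fix some tuple $z$ with $\chi(z)\ne0$, leaving the cells otherwise intact. Change the sign so that $\chi(e)<0$. Among the injective tuples with each $z_j$ in the cell of $e_j$, choose $z$ to minimize $\chi$, then $w(z_1)$, then $w(z_2)$, and so on. Imposing these same objectives on the items $z_1,z_2,\dots$ fixes them.

**Definition 5.** A layout is *$m$-hard* if it has one of the following.

- **(H1)** $2m$ switches $\{a_p,a'_p\}$ and $\{b_q,b'_q\}$, for $p,q\in[m]$, and an available $F$ with $\Delta F(a_p,a'_p;b_q,b'_q)\neq0$ for all $p,q$.
- **(H2)** A cell with at least $m$ positions, on which an available $G(a,b)$ is positive for $a<b$ and zero for $a>b$.

**Proposition 4.** *Once an $m$-hard layout is reached, boundedly many further objectives encode any 3-SAT formula of size $m^{\Omega(1)}$.*

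*Proof:* In case (H1), give the switches signs $x_p,y_q\in\{\pm1\}$, with $-1$ meaning that the two items are exchanged. Then $\Delta F(\pi(a_p),\pi(a'_p);\pi(b_q),\pi(b'_q))$ is a known nonzero multiple of $x_py_q$. Given a graph, use a sign $x_p$ for each vertex and a sign $y_q$ for each edge $q=pp'$. The minimum of $\sum_qy_q(x_p-x_{p'})$ is $-2$ times the maximum cut.

In case (H2) we encode Betweenness, which is NP-complete [Opatrný, 1979]. Given $s$ elements and $M$ triples $(x,y,z)$, it asks for an order placing $y$ between $x$ and $z$ in every triple. The use of auxiliary items follows the scheduling reductions of Lenstra and Rinnooy Kan [1978].

For a set $S$ of elements with indicator $\xi$, put
$$g(S)=\sum_{(x,y,z)}(\xi_y-\xi_x)(\xi_y-\xi_z)=\sum_{x\le y}g_{xy}\,\xi_x\xi_y .$$
Then $g\ge0$, $|g_{xy}|\le M$, and $g$ vanishes on the whole set. An order is a solution exactly when $g$ vanishes on all its prefixes $S_j$.

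Use one item per element. For each pair $x\le y$ use $2M$ auxiliary items, and color $M-g_{xy}$ of them red. Split off a cell of exactly the required size, and impose three objectives.

1. Using $G$, force each auxiliary item of $x\le y$ to come after both $x$ and $y$.
2. Maximize the sum of $w$ over the positions of the elements. At most $2M\binom j2$ auxiliary items precede the $j$-th element. For any order of the elements, these bounds can all be attained. So the order remains free, and the $j$-th element is immediately followed by the group of $2Mj$ items that it releases.
3. Minimize the sum of $w$ over the positions of the red items.

The first $j$ groups contain $M\binom{j+1}2-g(S_j)$ red items. Compare this with the ideal arrangement, in which group $j$ consists of $Mj$ red items followed by $Mj$ others. Every prefix has at most as many red items as in the ideal arrangement, and the totals agree. Since $w$ is strictly increasing, the ideal value is attained exactly when all the prefix counts agree. This is possible exactly when some order has $g(S_j)=0$ for all $j$. ■

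### 5.2 Reduction to Two Arguments

**Observation 2.** *A sequence of nonzero vectors in $\mathbb Q^R$ can be cut into fewer than $h^R$ intervals, each of which is a single term or is* uniform*: a union of $h$ consecutive blocks with the same span.*

*Proof:* Greedily remove shortest prefixes having the full span. If we find $h$ of them, the sequence is uniform. Otherwise it consists of at most $h-1$ single terms and at most $h$ intervals of smaller span. Induction on the dimension gives at most $h(h^{R-1}-1)+h-1$ intervals. ■

**Proposition 5.** *If $\kappa$ exceeds a suitable polynomial in $N$, we can reach a layout with an available function $F(a,b)$ that has $N$ disjoint witnesses. Either all their corners lie in one cell, or the pairs $(a,a')$ lie in one cell and the pairs $(b,b')$ lie in a cell entirely after it.*

*Proof:* Let $u(a)\in\mathbb Z^R$ list the constant 1 and the values at $a$ of all weights occurring in $B$. On each strict order type $\tau$, we have $B(a)=M_\tau(u(a_1),\dots,u(a_k))$ with $M_\tau$ multilinear.

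Apply Observation 2 to $u(1),\dots,u(n)$, where $h=20(N+k)$. Call the resulting intervals *parts*, and let $U_J$ be the span of part $J$. Consider an assignment of the $k$ arguments to parts that uses each singleton at most once. Restrict the forms $M_\tau$, for the order types compatible with this assignment, to the product of the corresponding spaces $U_J$.

*Case A: for some assignment, two restricted forms differ.* Then they differ for two order types related by exchanging two consecutive arguments in the same uniform part $J$.

Each block spans the space of its part. So we can place the other arguments, in the required order, such that the two remaining bilinear forms $M_<$ and $M_>$ on $U_J$ still differ. Within $J$, use only the first $k$ and last $k$ blocks for this. Splitting by $w$, make the middle blocks of $J$ a cell and fix everything else. We obtain an available $F(a,b)$, given by $M_<$ for $a<b$ and by $M_>$ for $a>b$.

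Any four consecutive middle blocks $A_1,\dots,A_4$ contain a witness. Otherwise $F(a,b)=g(a)+g'(b)$ on their union, by Observation 1. Holding one argument in $A_4$ shows that $g$ and $g'$ are linear functions of $u$ on $A_1\cup A_2$. A single bilinear form then agrees with $M_<$ on $A_1\times A_2$ and with $M_>$ on $A_2\times A_1$. This forces $M_<=M_>$, a contradiction. So the cell contains $N$ disjoint witnesses.

*Case B: the restricted forms always agree.* Let $\hat u(a)\in\bigoplus_JU_J$ be $u(a)$ placed in the summand of its part. Then $B$ is a single multilinear form in the vectors $\hat u(a_j)$.

The constant coordinate makes each $\hat u(a)$ in a uniform part an affine combination of the vectors of any one block of that part. This gives a *relocation* principle. If an expression is affine in $\hat u(a)$ and nonzero, then $a$ can be moved into any prescribed block of its part while the expression stays nonzero.

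If $\kappa>h^R+k+1$, then by (2) some witness has all its corners in uniform parts. Relocate $a,a',b,b'$ to blocks number $h/5,2h/5,3h/5,4h/5$ of their respective parts. Relocate the anchors lying in uniform parts to distinct blocks among the first $k$.

Let $x_1<x_2<x_3<x_4$ be the corners. Splitting by $w$, fix them and keep the gaps around them as cells. The function $\chi(z)=\Delta B(a,a';b,b';z)$ is now available and nonzero. Anchoring fixes a tuple $z$ with $\chi(z)\ne0$. (For $k=2$ this step is empty.) Put
$$F(a,b)=B(a,b,z)=Q(\hat u(a),\hat u(b)),$$
where $Q$ is bilinear. By telescoping, there are $j,l\in\{1,2,3\}$ with
$$Q\bigl(\hat u(x_j)-\hat u(x_{j+1}),\ \hat u(x_l)-\hat u(x_{l+1})\bigr)\ne0 .$$

The cell between $x_j$ and $x_{j+1}$ contains at least $h/5-1-k\ge4N$ whole blocks of the part of $x_j$, and at least as many of the part of $x_{j+1}$. The same holds for $l$. Treat the four positions in the display as independent variables, and relocate them $N$ times into fresh blocks of these cells. This gives the required witnesses, after transposing $F$ if $j>l$. ■

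### 5.3 Creating Switches

A function $v$ is *$h$-spread* on a set if the set contains positions $x_1<\dots<x_h<y_1<\dots<y_h$ such that a threshold strictly separates the values $v(x_j)$ from the values $v(y_j)$.

A family of nonzero vectors in $\mathbb Q^R$ is *generic* if every linear functional that is nonzero on one member vanishes on fewer than $R$ members. Subfamilies of a generic family are generic.

**Observation 3.**

1. *Given two disjoint sets of $2h$ positions, $h$ positions of one precede $h$ positions of the other.*
2. *If $v$ differs on each of $4h$ disjoint pairs, it is $h$-spread on their union.*
3. *For $h>R$, any $h^{R^2}$ nonzero vectors in $\mathbb Q^R$ include a generic family of size $h$.*

*Proof:* (1) Scan from the left until one set has contributed $h$ positions.

(2) No value occurs more than $4h$ times among the $8h$ positions. So some threshold has at least $2h$ positions on each side, and (1) applies.

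(3) Let $r$ be the dimension of the span. If $r=1$, any $h$ vectors will do. Otherwise extend a basis greedily, keeping every $r$ chosen vectors independent. If we reach $h$ vectors, they are generic. If not, all vectors lie in at most $h^{R-1}$ hyperplanes spanned by chosen vectors. Recurse in the most populated one. ■

**Proposition 6.** *Let $v$ be available on a cell.*

1. *Suppose the cell contains $x_1<\dots<x_h<y_1<\dots<y_h$ with $v(x_j)=\theta\ne\theta'=v(y_j)$ for all $j$. Then it can be refined to contain $h$ switches on which $v$ differs, all straddling the point $x_h+\frac12$.*
2. *If $v$ is $2h^2$-spread on the cell, it can be refined to contain $h$ switches on which $v$ differs.*

*Both refinements take boundedly many steps.*

*Proof:* (1) Put $s(a)=(v(a)-\theta)/(\theta'-\theta)$ and
$$\ell_j(a)=w(a)-(1-s(a))\,w(x_j)-s(a)\,w(y_j).$$
These functions are available after multiplication by $\theta'-\theta$. Split off the positions with $0\le s\le1$. There $\ell_j(a)$ is strictly decreasing in $j$.

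Splitting simultaneously by the signs of all the $\ell_j$ therefore makes each set $\{\ell_j=0\}$ a cell. This cell contains $x_j$ and $y_j$, and $v$ is injective on it. Split off its two consecutive positions that straddle $x_h+\frac12$.

(2) If $v$ takes at least $2h$ values, sort by $v$ and take a switch across every other boundary between values. Otherwise (1) applies, by the pigeonhole principle. ■

Call a witness *separated* if $\max(a,a')<\min(b,b')$.

**Proposition 7.** *Suppose an available $F(a,b)$ has $N$ disjoint separated witnesses, with all pairs $(a,a')$ in one cell and all pairs $(b,b')$ in one cell, possibly the same. If $N$ exceeds a suitable polynomial in $m$, we can reach (H1) in boundedly many steps.*

*Proof:* Below, "many" means at least any prescribed polynomial in $m$. There are boundedly many selections, each with polynomial loss, so a polynomial $N$ suffices.

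Since $F$ is a pattern function, $F(a,b)=\langle p(a),q(b)\rangle$ for $a<b$, with vectors in some $\mathbb Q^R$. For witness $j$, put $\delta_j=p(a_j)-p(a'_j)$ and $\epsilon_j=q(b_j)-q(b'_j)$. Then $\langle\delta_j,\epsilon_j\rangle\ne0$. Keep many witnesses such that both families of vectors are generic.

Order these witnesses by $\max(a_j,a'_j)$ and split the cells at the median value. We obtain a cell $X$ containing the $a$-pairs of the first half, and a later cell $Y$ containing the $b$-pairs of the second half.

*Step 1.* The function $\langle\delta_1,q(\cdot)\rangle$ differs on all but at most $R$ of the $b$-pairs. By Observation 3, $Y$ contains many nested pairs whose $q$-differences $\epsilon'_j$ are generic and satisfy $\langle\delta_1,\epsilon'_j\rangle\neq0$. Fix the outermost pair, with difference $\epsilon'_1$, and keep the positions of $Y$ between its ends as a cell $Y'$.

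*Step 2.* The function $\langle p(\cdot),\epsilon'_1\rangle$ is now available on $X$. Since $\langle\delta_1,\epsilon'_1\rangle\ne0$, it differs on all but at most $R$ of the $a$-pairs. Observation 3 and Proposition 6 give many switches in $X$ whose $p$-differences $\delta'_j$ are generic and satisfy $\langle\delta'_j,\epsilon'_1\rangle\ne0$. Keep $(R+1)m+1$ of them, and fix both positions of the first.

*Step 3.* The function $\langle\delta'_1,q(\cdot)\rangle$ is now available on $Y'$. It differs on all but at most $R$ of the nested pairs. So we can create $m$ switches in $Y'$ whose $q$-differences $\epsilon''_l$ satisfy $\langle\delta'_1,\epsilon''_l\rangle\ne0$.

By genericity, each $\epsilon''_l$ is orthogonal to fewer than $R$ of the $\delta'_j$. At least $m$ of the remaining switches in $X$ therefore have $\langle\delta'_j,\epsilon''_l\rangle\neq0$ for every $l$. This is (H1). ■

### 5.4 Witnesses in a Single Cell

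**Proposition 8.** *Suppose an available $F(a,b)$ has $N$ disjoint witnesses in one cell. If $N$ exceeds a suitable polynomial in $m$, we can reach an $m$-hard layout.*

*Proof:* Take a maximal family of disjoint witnesses in the cell that are separated for $F$ or for its transpose. Let $K$ be the set of their corners. By Proposition 7 we may assume $|K|<N_1$, where $N_1$ is polynomial in $m$.

Fix the first and last positions $x^-,x^+$ of the cell outside $K$. Keep the positions between them as a cell $X$, and put $X^\circ=X\setminus K$. No separated witness avoids $K$, so on $X^\circ$
$$F(a,b)=\begin{cases}F(a,x^+)+F(x^-,b)-F(x^-,x^+)&a<b,\\ F(a,x^-)+F(x^+,b)-F(x^+,x^-)&a>b.\end{cases}$$
Subtracting the second expression gives an available $G$ with the same witnesses as $F$. On $X^\circ$ it has the form
$$G(a,b)=[a<b]\,(\alpha(a)+\gamma(b)),$$
with $\alpha,\gamma$ available. Put $\zeta=\alpha-\gamma$. Then, on $X^\circ$,
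$$H(a,b):=G(a,b)+G(b,a)-\gamma(a)-\gamma(b)=\zeta(\min(a,b)).$$

*Claim.* Suppose we have $8m$ switches in $X^\circ$ that straddle a common point, and $\zeta$ differs on each. Then (H1) holds.

For two such switches, written $a<a'$ and $b<b'$,
$$\Delta H(a,a';b,b')=\zeta(\min(a',b'))-\zeta(\max(a,b)).$$
Form a directed multigraph on the values of $\zeta$, with an arc $\zeta(a)\to\zeta(a')$ for each switch. It has no loops, so the method of conditional expectations finds a directed cut containing a quarter of its arcs. Among these $2m$ switches, no value at a left end equals a value at a right end. Every two of them thus have $\Delta H\ne0$, which proves the claim.

The set $K$ cuts $X^\circ$ into at most $N_1$ *runs* of positions consecutive in $X$. Put $N_2=64m^3$ and $N_3=N_1+8m$. There are three cases.

*Case 1: two values of $\zeta$ each occur $2N_3$ times on $X^\circ$.* Observation 3(1) and Proposition 6(1) give $N_3$ switches in $X$ that straddle a common point and on which $\zeta$ differs. At least $8m$ of them avoid $K$, and the claim applies.

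*Case 2: $\zeta$ takes at least $N_2$ values on some run.* Make that run a cell, and draw each position $a$ as the point $(w(a),\zeta(a))$. We can split by the sides of the line through any two such points.

By Observation 3(2), $\zeta$ is $8m^2$-spread. After negating $\zeta$ and $H$ if necessary, there are $8m^2$ *marked* points to the left of a vertical cut and below a threshold, and $8m^2$ marked points to the right of the cut and above the threshold.

If a line of positive slope contains $m$ points, split them off as a cell. There $\zeta$ is strictly increasing, and $\zeta(b)-H(a,b)$ gives (H2).

Otherwise, repeatedly consider the edge of the upper convex hull of the current cell that crosses the vertical cut.

- If its slope is at most zero, its left endpoint is at least as high as every point to the right. That endpoint is therefore unmarked. Split it off.
- If its slope is positive, split off all points on the edge, of which there are fewer than $m$. Make a switch of the two consecutive ones that straddle the cut.

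Only the second operation removes marked points. So marked points remain on both sides until $8m$ switches have been created, and the claim applies.

*Case 3: neither of the above holds.* Then $\zeta$ takes fewer than $N_1N_2$ values on $X^\circ$, and it equals a single value $\theta$ outside at most $2N_1N_2N_3$ positions. Put $\eta=\alpha+\gamma$. Where $\zeta=\theta$ in $X^\circ$,
$$2G(a,b)=[a<b]\,(\eta(a)+\eta(b)).$$
For $N$ large enough, this set contains $2N_1m$ of the original witnesses. Each has a corner with $\eta\ne0$. So some run contains $m$ positions with $\zeta=\theta$ and with $\eta$ of the same strict sign. Splitting by $w$, $\zeta$ and $\eta$ produces a cell containing them, on which $G$ or $-G$ gives (H2). ■

*Proof of Theorem 2(a):* If $\kappa$ exceeds a suitable polynomial in $m$, Proposition 5 followed by Proposition 7 or 8 reaches an $m$-hard layout. Apply Propositions 4 and 2. ■

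*End of the proof of Corollary 1:* Now $c$ and $w$ are polynomially bounded, and $n=m^{O(1)}$. Every step above, except the repeated splitting in Case 2, uses boundedly many objectives with polynomially bounded coefficients. For such sequences, Proposition 2 produces polynomially many voters. It remains to replace Case 2.

Starting from the run in that case, repeatedly discard the positions carrying the $2m$ smallest and the $2m$ largest values of $\zeta$. For $m^2$ rounds, the range $\max\zeta-\min\zeta$ stays between 1 and $m^{O(1)}$. For large $m$, some round therefore shrinks it from $\rho$ to at least $(1-\frac1{2m})\rho$. Make a cell of the positions present just before that round.

By Observation 3(1), we can choose $m$ low and $m$ high positions among those discarded in that round, with one set preceding the other. Put $E(a,b)=\pm(\zeta(a)+\zeta(b)-2H(a,b))$, so that $|E(a,b)|=|\zeta(a)-\zeta(b)|$. With the right sign, $E\ge(1-\frac1{2m})\rho$ between the two sets, while $|E|\le\frac{\rho}{2m}$ within each.

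Take a graph with at most $m$ vertices and $m$ edges, with maximum cut $\Gamma$, and identify its vertices with items of the cell. Maximize $\sum_{ij}E(\pi(i),\pi(j))$, summed over its edges. Integrating over thresholds of $\zeta$ bounds this by $\rho\Gamma$. Placing a maximum cut on the two sets achieves at least $\rho(\Gamma-\frac12)$. So the optimum determines $\Gamma$. ■

## 6 Application to Metrics and Clustering

**Proposition 9.** *Every positional monotone metric is a weighted footrule.*

*Proof:* Write $d=\sum_ig(\pi(i),\sigma(i))$, and put
$$\beta(a,r)=g(a+1,r)+g(a,r+1)-g(a,r)-g(a+1,r+1).$$
Suppose the items at $a,a+1$ in $\pi$ have positions $s<t$ in $\sigma$. Exchanging them increases $d$ by $\sum_{s\le r<t}\beta(a,r)$. Monotonicity gives $\beta\ge0$.

Taking $\sigma=\pi$ shows that this exchange has length $\beta(a,a)$. The triangle inequality with $s=1$ and $t=n$ then gives $\sum_r\beta(a,r)\le\beta(a,a)$. So $\beta$ is diagonal.

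The weighted footrule with $w(a+1)-w(a)=\beta(a,a)/2$ has exactly these increments. Both distances vanish at $\pi=\sigma$, so they coincide. ■

**Corollary 2.** *Every strictly monotone metric of bounded order has $\kappa\ge\lfloor n/3\rfloor$. In particular, every pattern distance that is a strictly monotone metric is NP-hard to aggregate.*

*Proof:* Suppose a linearizing set misses three consecutive positions. Restrict $d$ to the rankings that agree with the identity elsewhere. This gives a positional, strictly monotone metric on $S_3$, which must be a weighted footrule. But a weighted footrule puts the orders $\langle2,3,1\rangle$ and $\langle3,2,1\rangle$ at the same distance from $\langle1,2,3\rangle$, contradicting strict monotonicity. ■

Unless P = NP, a clustering method that uses a pattern distance and computes exact centroids in polynomial time must therefore give up one of the two properties. Positional Spearman gives up being a metric, and the footrule gives up strict monotonicity.

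The parameter is often easy to estimate. Square positional Spearman or the weighted footrule, with any strictly monotone weights. Two disjoint adjacent exchanges of costs $x,y>0$ give the alternating sum $(x+y)^2-x^2-y^2\ne0$. Hence $\kappa\ge\lfloor n/2\rfloor-1$, and aggregation is NP-hard.

Every row of Table 1 occurs. Take $n$ times Spearman distance, plus the number of discordant pairs within the top $r$ positions of $\pi$. This is a monotone pattern distance. The top $r$ positions are linearizing, and Kendall tau on three items is not positional, so $\lfloor r/3\rfloor\le\kappa\le r$.

## 7 Conclusion

For the distances covered by Theorem 2, guessing a few positions and solving an assignment problem is essentially the only route to efficient exact aggregation.

Some hypothesis in that theorem is necessary. For even $n$, pair the items at positions $2j-1$ and $2j$, and count the pairs of $\pi$ that are not pairs of $\sigma$. This distance has order two and linear $\kappa$, yet its centroids are minimum-weight perfect matchings. We do not classify the distances satisfying neither (a) nor (b). We also do not decide polynomial-time solvability when $\kappa$ is unbounded but polylogarithmic.

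Earlier work proves hardness for particular distances: Kendall tau [Bartholdi *et al.*, 1989], its $k$-wise versions [Gilbert *et al.*, 2020] and its square [Lederer *et al.*, 2024]. All of these are monotone pattern distances. Such results can be sharper in the number of voters, which we do not bound. For Kendall tau, three suffice [Madarasi, 2026; Peters, 2026]. The hardness of the Ulam median [Fischer *et al.*, 2025] lies outside our framework.

Among classifications, Zwicker [2018] varies the number of indifference classes in Kemeny's rule. Bodirsky *et al.* [2024] treat valued constraints that depend only on relative order, and passing to minimizers, as in Proposition 2, is a standard operation in that area. Neither covers arbitrary position weights. Aggregation is linear optimization over an orbit of the symmetric group, a viewpoint developed by Barvinok and Vershik [1988]. The closest precedent for $\kappa$ is the dissociation number of Papadimitriou and Yannakakis [1982], a deletion parameter that they use to study spanning trees of prescribed shape.
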